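# Simulating adaptive experiments with complete randomization in massive populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocking is one of many ways to improve an experiment by design. An investigator may also let observed outcomes determine which unit is treated next and how. We bound what all such designs can achieve. Consider any design with $k$ treatments on a simple random sample of $n$ units, with no interference between units. We prove that its entire record can be simulated, to within total variation distance $\delta$, from a completely randomized experiment with

$$m=n\,[\log(8nk/\delta)]^{O((\log n)^{2/3})}$$

units per arm. The outcomes are arbitrary, but the population must contain at least $(km)^2/\delta$ units with known covariates. For fixed $k$ and $\delta$, we have $m=n^{1+o(1)}$. Thus, when the covariate distribution is known, no design improves the exponent of a minimax rate of convergence in probability. Threshold blocking shows that $(1-o(1))n$ units per arm can be necessary. The result follows from a general theorem that simulates any adaptive algorithm with a spread query set from a random sample. The simulation is not computationally efficient, and a standard lattice assumption rules out an efficient one when $k$ may grow with $n$.

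## 1. Introduction

Higgins, Sävje and Sekhon [1] made near-optimal blocking feasible for experiments with millions of units. They close by weighing design against its main competitor, which is to randomize completely and adjust afterwards. This raises a basic question. Can a designed experiment reveal something that no analysis of a somewhat larger, completely randomized experiment could?

The available answers concern particular estimators or models. Post-stratification nearly matches blocking for average treatment effects [2]. Armstrong [3] shows that the semiparametric efficiency bound, optimized over propensity scores, also binds designs that see all covariates and react to outcomes in a fixed order of units. That result is sharp, but it concerns regular parameters and first-order asymptotics. Pashley, Basse and Miratrix [4] justify analyzing one design as if it were another when the second arises from the first by conditioning.

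A model-free answer requires a simulation in the sense of Blackwell and Le Cam [5]. This is a rule that turns the data from one experiment into data distributed as in the other, whatever the unknown outcomes are. If each unit must be treated before the next is seen, rejection sampling provides such a rule [6]. Blocking, however, inspects the whole sample first, and rejecting whole samples takes about $k^n$ attempts. Sabato and Hess [7] prove an exponential lower bound for a related problem, in which the simulator reads a stream and may observe only as many outcomes as it reports.

The most demanding designs combine foresight with adaptation. They know the sample in advance, and they use outcomes to choose both the treatments and the order of the units. Removing one unit can then change every decision, in ways that depend on outcomes the analyst never sees.

We show that $n^{1+o(1)}$ units per arm suffice to simulate every such design, for a fixed number of arms and fixed accuracy. The population must be large and its covariates known. The result covers blocking, rerandomization, multi-wave experiments and bandit allocation within the sample.

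The proof uses one property of a design: any $j$ given outcomes are all observed with probability at most $p^j$, for a small $p$. Such random sets are called *spread*. The spread lemma [8, 9] implies that a random sample of rate $O(p\log n)$ is likely to contain the observations of *some* run of the design. For inference this is not enough, because the analyst must select a run with the *correct distribution* without knowing the other outcomes. The elementary second-moment bound for importance weighting achieves this at a rate of order $pn$. Theorem 1 achieves it at rate $p\,n^{o(1)}$, when the number of potential outcomes and $1/\delta$ are polynomial in $n$. To our knowledge, no subpolynomial bound was known.

The argument borrows several tools:

- Planting a set in a random sample and resampling it comes from proofs of the spread lemma, particularly [10].
- The method of soft local times is due to Popov and Teixeira [11].
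- Lemma 3 is a variant of hypercontractivity for global functions [12, 13], and we prove it using the replacement method of [12].
- Borrowing a resource and returning it intact is the idea behind catalytic computation [14].

Conversions of query algorithms into sampling algorithms have also been studied for property testers that make few queries [15, 16].

## 2. Experimental design as a query problem

Consider a population of $F$ units with known covariates. An *item* is a pair $(i,a)$ consisting of a unit and a treatment. The potential outcomes form a fixed, unknown *table* $y$ indexed by items. Giving treatment $a$ to unit $i$ queries the entry $y(i,a)$.

A *design* draws a simple random sample of $n$ units and examines their covariates. It then repeatedly picks an untreated unit in the sample, assigns it a treatment and observes the outcome. Each choice may be random and may depend on everything seen so far. The *record* of the design consists of the sample and the sequence of choices and outcomes.

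### 2.1. The simulation problem

Let $\mathcal I$ be any set of $M$ items. We write $\mathrm{Ber}(r)$ for the law of a subset that contains each item independently with probability $r$. Logarithms are natural unless a base is shown. Outcomes and seeds take values in standard Borel spaces.

**Definition 1** *An $n$-step procedure draws a seed $\omega$ from a known law. At each step it either passes or queries a new item, as a function of the seed and the earlier answers. Its output is a function of the seed and all answers. For a given table, $A_I(\omega)$ is the set of items queried during the steps in $I$, and $A(\omega)$ is the set of all queried items.*

**Definition 2** *A procedure is $p$-spread on a table if $\Pr(J\subseteq A)\le p^{|J|}$ for every $J\subseteq\mathcal I$.*

A design queries at most one item per unit, and only units in its sample. It is therefore $(n/F)$-spread on every table.

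The simulation problem is to reproduce the output law of a spread procedure, given only a set $X\sim\mathrm{Ber}(R)$ and the entries of $y$ on $X$. Along the way we meet procedures that are only approximately spread.

**Definition 3** *A $p$-weight for a random set $A$ is a function $w:2^{\mathcal I}\to[0,1]$ such that*

$$\mathrm E\big[w(A)\mathbf 1\{J\subseteq A\}\big]\le p^{|J|}\qquad\text{for all }J\subseteq\mathcal I.$$

*The defect and the deficiency of $A$ are, respectively,*

$$d_p(A)=\min_w \mathrm E[1-w(A)],\qquad \Delta_p(A)=\inf_w \mathrm E\log\frac1{w(A)},$$

*where $w$ ranges over the $p$-weights.*

We need two elementary facts. First, let $Y'\sim\mathrm{Ber}(q)$ be independent of $A$. Summing over the part of $J$ that lies in $A$ gives

$$\mathrm E\big[w(A)\mathbf 1\{J\subseteq A\cup Y'\}\big]\le(p+q)^{|J|}.\tag{1}$$

Second, if $|A|\le\bar n$, $p\le1$ and $0<\beta\le1/2$, then

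$$\Delta_p(A)\le2\beta+d_p(A)\big[\log(1/\beta)+\bar n\log(1/p)\big].\tag{2}$$

To see this, note that $(1-\beta)w(A)+\beta p^{|A|}$ is a $p$-weight whenever $w$ is. It is at least $w(A)(1-\beta)+(1-w(A))\beta p^{\bar n}$. Now apply the convexity of $-\log$.

## 3. A simulation algorithm

The simulation proceeds in rounds. Each round uses a fresh random sample to replace the current procedure with one that makes fewer queries, has the same output law, and is almost as spread.

Fix $n\ge2$ and $\delta\in(0,1)$, and set

$$L=\log(8nM/\delta),\qquad h=\lceil(\log_2n)^{1/3}\rceil,\qquad B=2^{h^2},$$

$$T=\lceil\log_2(2n/\delta)\rceil,\qquad \varepsilon=1/(4T),\qquad\beta=e^{-20L}.$$

We pad the procedure with passes so that it has $\bar n=B^h\le n^8$ steps. Let $s$ be the least even integer that is at least $1+\varepsilon^{-1}\log(16M/\beta)$, and put

$$\theta=\frac1{256s^2},\qquad\lambda=8h(h+1)\log(8/\theta).$$

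A round with parameter $p$ uses the rates

$$q_j=p\,\theta^{h+1-j}\ \ (0\le j\le h),\qquad\rho=100h^2Be^\lambda p,\qquad r=1-(1-q_h)e^{-\rho}.$$

We assume $2\rho\le\theta$. Then $\rho/2\le r\le2\rho$.

### 3.1. The algorithm

To *split* a Bernoulli set is to draw two independent Bernoulli sets conditionally on their union being the given set. We specify the rate of one part, which determines the rate of the other.

**The supply.** Let $\Pi$ be a unit-rate Poisson process on $(\mathcal I\cup\{\text{pass}\})\times[0,\infty)$. We call the second coordinate the height, and we start with the function $G_0=0$. To make the $t$-th draw, from a probability vector $\nu_t$, increase $\xi_t$ from zero until

$$G_t=G_{t-1}+\xi_t\nu_t$$

reaches an unused point of $\Pi$. Use that point and return its first coordinate $u_t$. Its height is $G_t(u_t)$. We say that the draw *adds* $\xi_t\nu_t(u)$ to item $u$.

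By memorylessness, $\xi_t\sim\mathrm{Exp}(1)$ and $u_t\sim\nu_t$ are independent given the past. Given the past and these two values, the unused points form a unit-rate Poisson process above $G_t$ [11].

**The recursion.** The routine $\mathrm{Run}(j,I,Q,Y)$ takes a level $j$, an interval $I$ of $B^j$ steps, a law $Q$ on seeds, and a set $Y$ called its *pool*. It returns a seed and a new pool.

If $j=0$, it uses the supply to draw $u$ from the law under $Q$ of the action at this step. If $u$ is an item, the routine *requests* $y(u)$. It then draws $\omega$ from $Q$ conditioned on the action $u$, and returns $(\omega,Y)$.

If $j\ge1$, divide $I$ into consecutive intervals $I_1,\dots,I_B$ of equal length, and write $A_{<b}=A_{I_1}\cup\dots\cup A_{I_{b-1}}$. With $q=q_{j-1}$, define

$$Q_{b,W}(d\omega)\ \propto\ q^{-|A_{<b}(\omega)|}\,\mathbf 1\{A_{<b}(\omega)\subseteq W\}\,Q(d\omega).\tag{3}$$

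The routine does the following.

1. Split $Y$ into a set $V$ of rate $q$ and a set $U$, called the *store*. Set $W=V$.
2. For $b=1,\dots,B$:
   - (a) Split $U$ into a set $Y_b$ of rate $q$ and a set $U^-$.
   - (b) Obtain $(\omega_b,Y_b')$ from $\mathrm{Run}(j-1,I_b,Q_{b,W},Y_b)$.
   - (c) Replace $U$ by $U^-\cup Y_b'$, and replace $W$ by $W\cup A_{I_b}(\omega_b)$.
3. Draw $\omega$ from $Q_{B+1,W}$. Form $V'$ from $W\setminus A_I(\omega)$ by adding each item of $A_I(\omega)$ independently with probability $q$.
4. Return $(\omega,V'\cup U)$.

**One round.** A round receives a set $X\sim\mathrm{Ber}(r/\theta)$ together with its outcomes.

1. Keep each item of $X$ independently with probability $\theta$. Call the result $Y^*$.
2. Draw an independent pair $Y\sim\mathrm{Ber}(q_h)$ and $\Pi$, conditionally on $Y^*$ being the union of $Y$ and the items that have a point of height at most $\rho$.
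3. Call $\mathrm{Run}(h,\{1,\dots,\bar n\},Q,Y)$, where $Q$ is the law of the seed. Answer a request by querying the table only if the item is outside $Y^*$ and has not been requested before.
4. Report the procedure's output for the returned seed.

For fixed $X$ and $y|_X$, a round is itself an $\bar n$-step procedure, whose seed consists of all its random choices. Let $A^+$ denote its set of queries.

The purpose of $W$ is to hide the past queries among random items. Many histories are then plausible, so the next query is usually hard to predict, and an unpredictable query can be taken from the low points of the supply at no cost. Some queries remain predictable. The next round deals with them by treating all possible executions of the present round as alternative histories.

### 3.2. Validity

For a call of the routine, let $\Gamma$ be the set of items requested during that call.

**Lemma 1** *Suppose that $\mathrm{Run}(j,I,Q,Y)$ is called with $Y\sim\mathrm{Ber}(q_j)$ and returns $(\omega,Y')$. Then:*

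1. *$\omega\sim Q$ and $Y'\sim\mathrm{Ber}(q_j)$, independently.*
2. *$Y\cup\Gamma=Y'\cup A_I(\omega)$.*
3. *If $j\ge1$, then before the $b$-th child is called, $U$ has its initial law and is independent of $W$. Moreover, $W$ has the law of $A_{<b}(\tilde\omega)\cup V$, where $\tilde\omega\sim Q$ is independent of $V$.*

*Proof.* We use induction on $j$. The case $j=0$ follows from the properties of the supply.

Let $j\ge1$. For sets $a\subseteq W$,

$$\Pr(a\cup V=W)=q^{-|a|}\Pr(V=W).$$

Hence (3) is the conditional law of $\tilde\omega$ given $A_{<b}(\tilde\omega)\cup V=W$.

Part 3 holds for $b=1$. Suppose it holds for some $b$. Given $W$, the inductive hypothesis makes $\omega_b$, $Y_b'$ and $U^-$ independent, with $\omega_b\sim Q_{b,W}$ and $Y_b'\sim\mathrm{Ber}(q)$. So $(W,\omega_b)$ has the law of $(A_{<b}(\tilde\omega)\cup V,\tilde\omega)$. The new store has its initial law and is independent of this pair. This proves the claim for $b+1$, including $b+1=B+1$.

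Step 3 draws $(\omega,V')$ from the conditional law of $(\tilde\omega,V)$ given $W$, which proves part 1. By the inductive hypothesis, each child enlarges $W\cup U$ by exactly the items it requests. Since $W=V'\cup A_I(\omega)$ at the end, part 2 follows. □

The lemma shows that all the conditional laws used are defined almost surely. They also depend only on outcomes already obtained. Indeed, every pool, store and set $W$ consists of such items. To evaluate (3) at a seed, one replays the procedure and stops if it asks for an item outside $W$ during $I_1,\dots,I_{b-1}$. By induction, its queries before $I$ have known answers $Q$-almost surely. Thus a round can be executed, and its output, averaged over $X$, has exactly the law of the original output.

The *context* of a call is the list of sets $W$ held by its ancestors when it starts. For a fixed table, the context determines the call's law $Q$. Applying Lemma 1 from the top down gives two further facts:

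- Given the context, the call's pool and the parent's store from which it is split have their Bernoulli laws.
- The average of $Q$ over contexts is the original law of the seed.

### 3.3. Progress in one round

We use two general inequalities. The first says that revealing the past only through a random superset creates little deficiency in total, however many times it is done.

**Lemma 2** *Let $A_1,\dots,A_B$ be disjoint random sets with union $A$. Let $V\sim\mathrm{Ber}(q)$ be independent of them, and put $W_b=V\cup A_1\cup\dots\cup A_{b-1}$. Then, for every $p$,*

$$\sum_{b=1}^B\mathrm E\,\Delta_q(A_b\mid W_b)\le\Delta_p(A)+\mathrm E|A|\,\log\big(4(1+p/q)\big),$$

*where $\Delta_q(A_b\mid W_b)$ is the deficiency of the conditional law.*

The second says that conditioning on a large sample rarely inflates the probabilities of suitable events that depend only on a small subsample.

**Lemma 3** *Let $X$ be a Bernoulli set. Let $Y\sim\mathrm{Ber}(r')$ be obtained by keeping each item of $X$ independently with a fixed probability at most $2\theta$. For each nonempty $J\subseteq\mathcal I$, let $f_J:2^{\mathcal I}\to[0,1]$ satisfy*

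$$\mathrm E\big[f_J(Y)\mathbf 1\{K\subseteq Y\}\big]\le x^{|J|}(4r')^{|K|}\qquad\text{for all }K\subseteq\mathcal I.$$

*Put $g_J(X)=\mathrm E[f_J(Y)\mid X]$, and call $J$ bad for $X$ if $g_J(X)>(e^\varepsilon x)^{|J|}$. Then*

$$\sum_{J\ne\emptyset}\mathrm E\big[g_J(X)\mathbf 1\{J\text{ is bad for }X\}\big]\le\beta.$$

These lemmas are proved in the appendices. We now fix a table and write $\mu=\mathrm E|A|$.

**Lemma 4** *The queries made by a round satisfy*

$$\mathrm E|A^+|\le\mu/4+\Delta_p(A)+2\bar n^2\beta.$$

*Proof.* **Lists.** Give each call at a level $j<h$ a list $\mathcal L$. It contains the items to which the draws of the call's earlier siblings added more than $\rho/h$ in total. At level $0$, we include the call's own draw in this total.

Suppose that step $t$ queries the table at $u$. Then $u\notin Y^*$, so $G_t(u)>\rho$. The totals for the $h$ calls that contain $t$, at levels $0,\dots,h-1$, sum to $G_t(u)$. Hence $u$ is on the list of one of these calls. It is not in that call's pool, since it is outside $Y^*$ and was not requested earlier. Therefore

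$$|A^+|\le\sum_{\text{calls}}|H|,\qquad H=(\Gamma\setminus Y)\cap\mathcal L.\tag{4}$$

The expected amount added to all items at step $t$ equals the probability that the original procedure makes a query at that step. These probabilities sum to $\mu$. Each step contributes to at most $B$ lists on a level, so

$$\sum_{\text{calls at level }j}\mathrm E|\mathcal L|\le Bh\mu/\rho.\tag{5}$$

**Deficiencies.** Let $D_j$ be the sum, over the calls at level $j$, of the expected value of $\Delta_{q_j}(A_I)$ under the call's law $Q$. On each level, the expected values of $|A_I|$ sum to $\mu$. Lemmas 1 and 2 give

$$D_{h-1}\le\Delta_p(A)+2\mu\log(8/\theta),\qquad D_{j-1}\le D_j+\mu\log(8/\theta).$$

Consequently, for $0\le j<h$,

$$D_j\le\Delta_p(A)+(h+1)\mu\log(8/\theta).\tag{6}$$

**One call.** Fix a call at a level $j<h$ and condition on its context. Put $q=q_j$, and let $U$ be the store from which its pool $Y$ is split. The rate of $U$ is at least $q_{j+1}-q_j\ge q_{j+1}/2$. So $Y$ keeps each item of $U$ with probability at most $2\theta$.

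Given $Y$, the execution of the call is independent of $U$. Given $U$, the triple $(Y,\Gamma,\omega)$ is independent of $\mathcal L$. At level $0$, the latter statement uses the independence of $\xi_t$ and $u_t$.

Let $w$ be a $q$-weight for $A_I=A_I(\omega)$, and define

$$f_J(Y)=\Pr\big(J\subseteq\Gamma\setminus Y,\ w(A_I)\ge e^{-\lambda|J|}\ \big|\ Y\big).$$

The expectation $\mathrm E[f_J(Y)\mathbf 1\{K\subseteq Y\}]$ vanishes if $J$ and $K$ intersect. Otherwise, Lemma 1 and (1) bound it by

$$e^{\lambda|J|}\,\mathrm E\big[w(A_I)\mathbf 1\{J\cup K\subseteq A_I\cup Y'\}\big]\le(2qe^\lambda)^{|J|}(2q)^{|K|}.$$

Thus Lemma 3 applies to the pair $(U,Y)$ with $x=2qe^\lambda$. We bound $|H|$ in three cases.

- If $w(A_I)<e^{-\lambda|H|}$, then $|H|\le\lambda^{-1}\log(1/w(A_I))$.
- The event that $w(A_I)\ge e^{-\lambda|H|}$ and that $H$ is nonempty and bad for $U$ has probability at most $\beta$. It contributes at most $\bar n\beta$ to $\mathrm E|H|$.
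- Let $\mathcal E$ be the remaining event. For every nonempty $J\subseteq\mathcal L$, we have $\Pr(\mathcal E,H=J\mid U,\mathcal L)\le(4qe^\lambda)^{|J|}$. By Jensen's inequality,

$$\mathrm E\big[|H|\mathbf 1_{\mathcal E}\mid U,\mathcal L\big]\le\log\sum_{J\subseteq\mathcal L}(4qe^{\lambda+1})^{|J|}\le4qe^{\lambda+1}|\mathcal L|.$$

Taking the infimum over $w$ gives

$$\mathrm E|H|\le\Delta_q(A_I)/\lambda+4qe^{\lambda+1}\mathrm E|\mathcal L|+\bar n\beta.$$

**Summation.** Average over contexts and sum over the calls, of which there are at most $2\bar n$. By (6), the first terms total at most $\Delta_p(A)+\mu/8$. By (5), the second terms total at most $4pe^{\lambda+1}h^2B\mu/\rho\le\mu/8$. The claim now follows from (4). □

**Lemma 5** *With $p^+=e^{2\varepsilon}p$, the conditional law of $A^+$ given $X$ satisfies*

$$\mathrm E\,d_{p^+}(A^+\mid X)\le d_p(A)+\beta.$$

*Proof.* Let $(\omega,Y')$ be returned by the top call, and write $A=A(\omega)$. Let $w$ attain $d_p(A)$, and put $x=p+q_h$. By Lemma 1, the set $A\cup Y'$ contains the initial pool and every requested item. In particular, it contains $A^+$.

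Any item of $Y^*$ outside $A\cup Y'$ must have an unused point of height at most $\rho$. Conditionally on the entire execution of the top call, a given set $K'$ consists of items with such points with probability at most $\rho^{|K'|}$.

Define $f_J(Y^*)=\mathrm E[w(A)\mathbf 1\{J\subseteq A^+\}\mid Y^*]$. For disjoint $J$ and $K$, inequality (1) gives

$$\mathrm E\big[f_J(Y^*)\mathbf 1\{K\subseteq Y^*\}\big]\le\sum_{K'\subseteq K}x^{|J|+|K\setminus K'|}\rho^{|K'|}=x^{|J|}(x+\rho)^{|K|}\le x^{|J|}(4r)^{|K|}.$$

If $J$ and $K$ intersect, the expectation is zero because $A^+\cap Y^*=\emptyset$. The round depends on $X$ only through $Y^*$, so Lemma 3 applies with $g_J(X)=\mathrm E[w(A)\mathbf 1\{J\subseteq A^+\}\mid X]$.

Let $w_X^+(a)=0$ if $a$ contains a set that is bad for $X$. Otherwise, let $w_X^+(a)=\mathrm E[w(A)\mid X,A^+=a]$. This is an $(e^\varepsilon x)$-weight for $A^+$ given $X$, and $e^\varepsilon x=e^\varepsilon(1+\theta)p\le p^+$. By a union bound and Lemma 3, its mean is at least $\mathrm E\,w(A)-\beta$. □

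### 3.4. Removing all queries

**Theorem 1 (Adaptive spread lemma)** *There is an absolute constant $C_1$ with the following property. Let $n\ge2$, $\delta\in(0,1)$ and $p\in(0,1]$, and set*

$$R=\min\Big\{1,\ p\,[\log(8nM/\delta)]^{C_1(\log n)^{2/3}}\Big\}.$$

*For every $n$-step procedure on $M$ items, there is a randomized rule that sees only $X\sim\mathrm{Ber}(R)$ and $y|_X$. On every table on which the procedure is $p$-spread, the output laws of the rule and the procedure are within total variation distance $\delta$.*

*Proof.* If $R=1$, the whole table is available. If $p<\delta/M$, the procedure makes no query with probability at least $1-\delta$. We may exclude both cases.

Apply $T$ rounds with the parameters $p_i=e^{2\varepsilon i}p\le2p$, for $i=0,\dots,T-1$. Each round uses an independent sample and acts on the procedure produced by the preceding round.

We have $T=O(L)$, $s=O(L^2)$ and $\lambda=O(h^2\log L)$. The sample in a round has rate at most $2\rho/\theta$, and these bounds sum to at most

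$$400\,Th^2Be^\lambda p/\theta=p\,L^{O(h^2)}.$$

For a large enough $C_1$, this is at most $R<1$. Hence $2\rho\le\theta$ in every round, and all $T$ samples can be generated by thinning and splitting $X$.

Let $\mu_i$ be the expected number of queries after $i$ rounds, averaged over the samples. The initial defect is zero, so Lemma 5 bounds the average defect after $i$ rounds by $i\beta$. Since $\log(1/p_i)\le L$, Lemma 4 and (2) give

$$\mu_{i+1}\le\frac{\mu_i}4+2\beta+T\beta(20L+\bar nL)+2\bar n^2\beta\le\frac{\mu_i}4+\frac\delta4.$$

The last step uses $T\le3L$, $\bar n\le n^8$ and $\beta=(\delta/(8nM))^{20}$. It follows that $\mu_T\le n4^{-T}+\delta/3\le\delta$.

Averaged over the samples, the final procedure has exactly the original output law. The rule runs this procedure and returns a default value if it attempts a query. That happens with probability at most $\mu_T$. □

**Remark 1** *Some growing factor is unavoidable in Theorem 1. Take $n$ large groups of $1/p$ items, and let the procedure report the outcome of one uniformly chosen item in each. The sample must meet every group, which requires $R$ to be at least of order $p\log n$.*

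## 4. Consequences for experiments

A *completely randomized experiment with $m$ units per arm* draws a simple random sample of $km$ units and divides it uniformly at random into $k$ equal treatment groups.

### 4.1. Simulating any design

**Theorem 2 (Universal simulation)** *There is an absolute constant $C$ with the following property. Let $n,k\ge2$ and $\delta\in(0,1)$, and set*

$$m=\Big\lceil n\,[\log(8nk/\delta)]^{C(\log n)^{2/3}}\Big\rceil.$$

*Suppose that the population has $F\ge(km)^2/\delta$ units with known covariates. For every design on $n$ units, there is a rule that turns a completely randomized experiment with $m$ units per arm into a simulated record. For every table of potential outcomes, the law of this record is within total variation distance $\delta$ of the law under the design.*

*Proof.* Extend the observed sample with uniformly chosen units to a set of size $F_0=\lceil(km)^2/\delta\rceil$. This set is a simple random sample of the population, and the observed units are a simple random sample of it. We may therefore condition on it and treat it as the population.

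Apply Theorem 1 with $M=kF_0$, $p=n/F_0$ and accuracy $\delta/4$. Put $L=\log(32nkF_0/\delta)$ and $K=L^{C_1(\log n)^{2/3}}$. We may enlarge $C_1$ so that $K\ge3L$.

With $\ell=\log(8nk/\delta)\ge e$, we have $L\le cC\ell$ for an absolute constant $c$. Thus $K\le\ell^{C_1(1+\log(cC))(\log n)^{2/3}}$. A large enough $C$ ensures that $m\ge2nK$.

It remains to produce a $\mathrm{Ber}(nK/F_0)$ set of items. Suppose first that the $k$ treatment groups were independent uniform $m$-subsets of the units. From each group, keep a uniform subset whose size is an independent $\mathrm{Bin}(F_0,nK/F_0)$ variable. This gives the required set unless some size exceeds $m$. By a Chernoff bound, that event has probability at most $ke^{-nK/3}\le\delta/4$.

The actual groups have the law of these independent groups conditioned on being disjoint. The conditioning changes the law by at most $\binom k2m^2/F_0\le\delta/2$. The three errors sum to at most $\delta$. □

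**Corollary 1** *Let units be drawn independently from an unknown member of any family of distributions that share a known covariate distribution. Let the loss be any function of the distribution and the decision with values in $[0,1]$. For every design on $n$ units and every decision rule, some rule for the completely randomized experiment in Theorem 2 has risk at most $\delta$ larger, at every member of the family.*

*The same holds with an unknown covariate distribution if the analyst also has $\lceil(km)^2/\delta\rceil$ independent covariate records without outcomes.*

*Proof.* Complete the population with additional independent units. Their covariates are either generated or taken from the extra records, and their outcomes are never needed. Apply Theorem 2 conditionally on this population, and then apply the decision rule to the simulated record. □

In particular, fix $k$, a family with a known covariate distribution, and error probabilities $\alpha<\alpha'$. Suppose that designs on $n$ units can estimate a parameter to within $n^{-\gamma}$ with probability at least $1-\alpha$, uniformly over the family. Then complete randomization of $N$ units attains accuracy $N^{-\gamma+o(1)}$ with probability at least $1-\alpha'$. The parameter need not be smooth or finite-dimensional.

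### 4.2. Threshold blocking is nearly extremal

**Proposition 1** *Fix $k\ge2$ and $\eta\in(0,1)$. There is a sequence of problems with known covariate distributions in which threshold blocking of $n\to\infty$ units recovers all subgroup effects with probability tending to one. With at most $(1-\eta)n$ completely randomized units per arm, the worst-case success probability of every rule tends to zero.*

*Proof.* Take $D$ equally likely subgroups, with distance zero within a subgroup and one otherwise. The outcome under the second treatment is an unknown bit that depends on the subgroup. All other outcomes are zero. Let $n=\lceil(1+\eta/2)D\log D\rceil$.

With probability $1-O(D^{-\eta/2}(\log D)^{k-1})$, every subgroup has at least $k$ sampled units. The optimal maximum within-block distance for threshold $k$ is then zero. The 4-approximation of [1, Theorem 3] consequently keeps every block within a subgroup. Balanced assignment puts every treatment in every block, which reveals all the bits.

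For large $D$, we have $(1-\eta)n\le(1-\eta/2)D\log D$. By the coupon collector bound, the number of subgroups missing from the second arm of the completely randomized experiment tends to infinity in probability. If the bits are independent and fair, the chance of guessing all the missing ones tends to zero. □

### 4.3. Computation

The simulation above uses unrestricted computation, and this appears to be necessary. Let $q\in[d^3,2d^3]$ be prime, and let the errors be rounded Gaussians with standard deviation $3\sqrt d$. The *learning with errors assumption* [17] concerns pairs $(x,\langle x,\sigma\rangle+\text{error})$ modulo $q$, where each $x$ and the common secret $\sigma$ are uniform on $\mathbb Z_q^d$. It states that no polynomial-time algorithm distinguishes polynomially many such pairs from uniform pairs with non-negligible advantage.

**Proposition 2** *Under this assumption, there is a testing problem with $k=q-1$ treatments and a known covariate distribution that has both of the following properties. A polynomial-time design and test on $d+1$ units have error tending to zero. No polynomial-time test has non-negligible advantage on a completely randomized experiment of polynomial size.*

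*Proof.* Let the covariates $x_i$ be uniform on $\mathbb Z_q^d$, and let the treatments be the nonzero residues. Under the null hypothesis, each unit has one uniform outcome regardless of treatment. Under the alternative, $y(i,a)=a\langle x_i,\sigma\rangle+e_i$, where the $e_i$ are the errors.

The design finds a nonzero solution of $\sum_ia_ix_i=0$ by Gaussian elimination. With probability $1-O(d/q)$, any $d$ of the covariate vectors are linearly independent, so every $a_i$ is nonzero. The design assigns treatment $a_i$ to unit $i$.

Under the alternative, the outcomes sum to $\sum_ie_i$, which is within $d^2$ of zero with probability tending to one. Under the null, their sum is uniform. This is the familiar dual test for learning with errors.

Conversely, suppose we are given pairs $(u_i,v_i)$. Draw a complete randomization $(a_i)$, and report covariate $a_i^{-1}u_i$ and outcome $v_i$ for unit $i$. This produces exactly the null experiment from uniform pairs and the alternative experiment from the other kind. An efficient test with non-negligible advantage would therefore contradict the assumption. □

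## 5. Discussion

Design can improve constants substantially, and it permits simple and transparent analyses, as [1] emphasizes. Our results limit its contribution to the information in an experiment. For fixed $k$ and accuracy, and with a known covariate distribution, the largest possible saving in sample size is a factor between $(1-o(1))k$ and $k\,n^{o(1)}$. Threshold blocking already attains the lower end. No use of interim outcomes can exceed the upper end.

Theorem 2 concerns designs that work within a random sample. An investigator who may recruit freely from the whole population can gain much more, because the observations need not be spread. Theorem 1 still applies to any adaptive recruitment scheme that is spread.

Two questions remain open. We do not know whether the factor $n^{o(1)}$ can be reduced to $O(\log n)$ for spread procedures, or to a constant for designs. Nor do we know whether Theorem 2 holds without a population of quadratic size. That condition is used only to ensure that an independent sample of items rarely contains two treatments of the same unit.

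## Appendices

## A. Proof of Lemma 2

Write $A_{<b}=A_1\cup\dots\cup A_{b-1}$. For $b=1,\dots,B+1$, the density of $W_b$ with respect to $\mathrm{Ber}(q)$ is

$$Z_b(z)=\mathrm E\big[q^{-|A_{<b}|}\mathbf 1\{A_{<b}\subseteq z\}\big].$$

Let $\kappa_b=\mathrm E\log Z_b(W_b)$ be the corresponding relative entropy, so that $\kappa_1=0$. We bound $\kappa_{B+1}$ from above and each increment from below.

**Upper bound.** Write $W=W_{B+1}$ and $Z=Z_{B+1}$. Let $A'$ be a conditionally independent copy of $A$ given $W$, and let $A''$ be an unconditionally independent copy. For any $p$-weight $w$, Bayes' rule gives

$$\mathrm E\big[Z(W)w(A')\mid A=a\big]=\mathrm E\big[w(A'')q^{-|A''|}\mathbf 1\{A''\subseteq a\cup V\}\big]=\mathrm E\big[w(A'')q^{-|A''\cap a|}\big].$$

Summing over the possible values of $A''\cap a$ bounds this by $(1+p/q)^{|a|}$. Since $A'$ has the law of $A$, Jensen's inequality yields

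$$\kappa_{B+1}\le\Delta_p(A)+\mathrm E|A|\log(1+p/q).\tag{7}$$

**Increments.** Define

$$f(z)=\mathrm E\Big[q^{-|A_{<b}|}\mathbf 1\{A_{<b}\subseteq z\}\prod_{u\in A_b}\frac{1+q^{-1}\mathbf 1\{u\in z\}}2\Big].$$

Because $A_b$ and $A_{<b}$ are disjoint, $f$ has mean one under $\mathrm{Ber}(q)$. Gibbs' inequality therefore gives $\kappa_{b+1}\ge\mathrm E\log f(W_{b+1})$. Put

$$\Psi_z(a)=\mathrm E\big[2^{-|A_b|}(1+1/q)^{|a\cap A_b|}\ \big|\ W_b=z\big].$$

A termwise comparison shows that $f(z\cup a)\ge Z_b(z)\Psi_z(a)$. Hence

$$\kappa_{b+1}-\kappa_b\ge\mathrm E\log\Psi_{W_b}(A_b).\tag{8}$$

Now condition on $W_b=z$, and set

$$w(a)=\frac{2^{-|a|}}{\max\{1,\Psi_z(a)\}},\qquad c_J=\mathrm E\big[2^{-|A_b|}\mathbf 1\{J\subseteq A_b\}\mid W_b=z\big].$$

Whenever $J\subseteq a$, we have $\Psi_z(a)\ge q^{-|J|}c_J$. It follows that $w$ is a $q$-weight for the conditional law of $A_b$.

Let $\mu_z=\mathrm E[|A_b|\mid W_b=z]$. By Jensen's inequality, $\Psi_z\ge2^{-\mu_z}$, and so $\log\max\{1,\Psi_z\}\le\log\Psi_z+\mu_z\log2$. Averaging over $z$ and using (8), we obtain

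$$\mathrm E\,\Delta_q(A_b\mid W_b)\le\kappa_{b+1}-\kappa_b+\mathrm E|A_b|\log4.$$

Summing over $b$ and applying (7) completes the proof. □

## B. Proof of Lemma 3

In this appendix, write $r$ for $r'$, and identify sets with their indicator vectors. We prove the following moment bound. If $f:2^{\mathcal I}\to[0,1]$ satisfies $\mathrm E[f(Y)\mathbf 1\{K\subseteq Y\}]\le\gamma(4r)^{|K|}$ for all $K$, then $g(X)=\mathrm E[f(Y)\mid X]$ satisfies

$$\mathrm E\,g(X)^s\le e^2\gamma^{s-1}.\tag{9}$$

This suffices. Taking $\gamma=x^{|J|}$ and using $Me^{-\varepsilon(s-1)}\le\beta/16$, the sum in the lemma is at most

$$\sum_{J\ne\emptyset}\frac{\mathrm E\,g_J(X)^s}{(e^\varepsilon x)^{|J|(s-1)}}\le e^2\big[(1+e^{-\varepsilon(s-1)})^M-1\big]\le\beta.$$

**Notation.** Write $f(Y)=P(Y-r)$, where $P$ is a multilinear polynomial and $r$ is subtracted from every coordinate. Set $\alpha=1/(32s)$ and $v=\alpha r(1-r)$. For a multilinear polynomial $H(z)=\sum_Kc_K\prod_{u\in K}z_u$, define

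$$\|H\|_*^2=\sum_Kc_K^2v^{|K|}.$$

Let $\partial_KH$ be the derivative of $H$ in the variables indexed by $K$. Call a random vector $\zeta$ *small* if its coordinates are independent and centered, with $|\zeta_u|\le\alpha$ and $\mathrm E\zeta_u^2\le\tau$, where $\tau=v/(4s)$.

**A moment inequality.** We claim that every small $\zeta$ satisfies

$$\mathrm E\,H(\zeta)^s\le\sum_K16^{-s|K|}\|\partial_KH\|_*^s.\tag{10}$$

Let $\chi$ be a vector of independent fair signs. For real $a$ and $b$,

$$\mathrm E(a+b\zeta_u)^s\le\mathrm E(a+2\sqrt\tau\,b\chi_u)^s+(b/16)^s.\tag{11}$$

If $|a|\le s\alpha|b|$, this holds because $|a+b\zeta_u|\le2s\alpha|b|=|b|/16$. Otherwise, rescale so that $a=1$. Then $|sb\zeta_u|\le1$, and the left side is at most $\mathrm E\,e^{sb\zeta_u}\le1+s^2b^2\tau$. The first term on the right is at least $1+2s(s-1)b^2\tau$, which proves (11).

Apply (11) to one coordinate at a time. This gives

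$$\mathrm E\,H(\zeta)^s\le\sum_K16^{-s|K|}\,\mathrm E\big[(\partial_KH)(2\sqrt\tau\chi)^s\big].$$

Bonami's inequality [18] states that, for $s\ge2$,

$$\Big\|\sum_Ka_K\prod_{u\in K}\chi_u\Big\|_s^2\le\sum_K(s-1)^{|K|}a_K^2.$$

Since $4\tau(s-1)\le v$, inequality (10) follows.

**Bounding the derivatives.** Put $\Phi=\max_K8^{-|K|}\|\partial_KP\|_*$. Apply (10) to $\partial_KP$. Since $2^s\ge M$, we have $\sum_{K'}2^{-s|K'|}\le e$. So for every $K$ and every small $\zeta$,

$$\|(\partial_KP)(\zeta)\|_s\le e^{1/s}8^{|K|}\Phi.\tag{12}$$

The variable $(\partial_KP)(Y-r)$ is a signed sum of the $2^{|K|}$ restrictions of $f$ obtained by fixing the coordinates in $K$. Because $r\le1/2$, the hypothesis on $f$ bounds the mean of each restriction by $4^{|K|}\gamma$. Each restriction takes values in $[0,1]$, so

$$\|(\partial_KP)(Y-r)\|_{s/(s-1)}\le8^{|K|}\gamma^{1-1/s}.\tag{13}$$

Let $K$ attain the maximum that defines $\Phi$. The vector $\alpha(Y-r)$ is small. By orthogonality, Hölder's inequality, (12) and (13),

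$$64^{|K|}\Phi^2=\|\partial_KP\|_*^2=\mathrm E\big[(\partial_KP)(Y-r)\cdot(\partial_KP)(\alpha(Y-r))\big]\le e^{1/s}64^{|K|}\gamma^{1-1/s}\Phi.$$

Hence $\Phi\le e^{1/s}\gamma^{1-1/s}$.

**Conclusion.** Let $\vartheta\le2\theta=\alpha/(4s)$ be the probability with which an item of $X$ is kept. By multilinearity, $g(X)=P(\vartheta X-r)$. The coordinates of $\vartheta X-r$ are independent and centered, are bounded by $\vartheta$, and have variance at most $\vartheta r(1-r)\le\tau$. This vector is therefore small. Taking $K=\emptyset$ in (12) gives $\|g(X)\|_s\le e^{2/s}\gamma^{1-1/s}$, which is (9). □
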